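# A Short Proof of Dimension Selection and Subspace Estimation Consistency for SEAS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SEAS estimator of Zeng, Mai and Zhang (2024) recovers a sparse dimension reduction subspace by minimizing a quadratic function with a group Lasso penalty and a nuclear norm penalty. Their main theorem bounds the estimation error, shows that the dimension is selected correctly, and gives a rate for the subspace. In this article, we prove that theorem in about one page. We write the error matrix as the mean of a random matrix with a single nonzero row. This one representation controls the noise, the nuclear norm penalty and the curvature of the objective. The only theorem quoted is Weyl's inequality, and the resulting subspace bound improves on the original by a condition number. The original statement leaves the order of its restricted eigenvalue condition unspecified, so we also show, separately, which orders are sufficient.

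**Keywords:** Sufficient dimension reduction, group Lasso, nuclear norm, Maurey's empirical method.

## 1 Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by a few linear combinations that carry all of its information about a response $Y$. Sliced inverse regression (Li, 1991) and several related methods estimate the column space of a matrix $B^\star=\Sigma^{-1}U$, where $\Sigma=\mathrm{Cov}(X)$ and $U$ depends on the method. When $p$ exceeds the sample size $n$, the sample covariance matrix is singular, and one assumes that only $s$ rows of $B^\star$ are nonzero.

For this setting, Zeng, Mai and Zhang (2024) introduced a doubly penalized convex estimator called SEAS. Their Theorem 1, from which their method-specific rates follow, shows that SEAS estimates $B^\star$ at the rate $\sqrt{s\log p/n}$, selects its rank, and estimates its column space. In this paper, we give a short, self-contained proof of that theorem. It makes three simplifications.

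First, the nuclear norm needs no analysis of its own. Such a penalty is usually handled by splitting the error along the singular subspaces of the target (Negahban and Wainwright, 2011). Here it is dominated by the group Lasso penalty, so it can be counted as noise. What remains is the familiar basic inequality for the Lasso and the group Lasso (Bickel et al., 2009; Lounici et al., 2011).

Second, we pass from sparse matrices to the error matrix in one displayed line. The classical route sorts the coordinates of the error, cuts them into blocks and sums over the blocks (Bickel et al., 2009). We sample rows instead. This idea is Maurey's empirical method (Pisier, 1981). Its use for restricted eigenvalues is due to Oliveira (2013, Lemma 5.1); see also Lecué and Mendelson (2017, Lemma 2.7) and, for the Lasso, Bellec et al. (2018). These are the arguments closest to ours. Our Lemma 1(b) is a row-wise version of their vector inequality, with Jensen's inequality replacing one of the two second-moment calculations of Lecué and Mendelson.

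Third, we need no perturbation theorem for subspaces. Because $B^\star$ has exactly low rank, it suffices to project the equation that defines a singular vector. This is the elementary case of the argument of Wedin (1972). It replaces the factor $\sigma_1/\sigma_{d^\star}^2$ of the original theorem, which has the form found in Yu et al. (2015), by $1/\sigma_{d^\star}$.

The individual devices are thus known, and our contribution is the reduction of the whole theorem to them. We know of no earlier proof other than the one in the supplement of Zeng et al. (2024), which was not available to us. The comparisons above therefore refer to the published arguments for each step.

### 1.1 Notation

For a matrix $B$, we write $B_j$ for its $j$-th row, viewed as a column vector, and $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for its singular values. The Frobenius, nuclear and entrywise maximum norms are $\|B\|_F$, $\|B\|_*$ and $\|B\|_{\max}$. Let $\|B\|_{2,1}=\sum_j\|B_j\|_2$ and $\langle B,B'\rangle=\mathrm{tr}(B^\top B')$. The matrix $B_{\mathcal I}$ is obtained by setting the rows outside $\mathcal I$ to zero, and $P_B$ is the orthogonal projection onto the column space $\mathcal S_B$.

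A vector or matrix is *$k$-sparse* if at most $k$ of its rows are nonzero. The standard basis vectors of $\mathbb R^p$ are $e_1,\dots,e_p$, and $\wedge$ denotes the minimum. We use Weyl's inequality in the form $|\sigma_i(B)-\sigma_i(B')|\le\|B-B'\|_F$, valid for all $i$ and all matrices of equal size (Horn and Johnson, 2013, Section 7.3).

## 2 Method

### 2.1 Review of the SEAS estimator

Let $\Sigma$ be positive definite and let $B^\star=\Sigma^{-1}U\in\mathbb R^{p\times H}$, where $p\ge2$ and $H\le A$ for a constant $A$. Let $\mathcal A$ index the $s$ nonzero rows of $B^\star$. Its rank is $d^\star\ge1$, its nonzero singular values are $\sigma_1\ge\cdots\ge\sigma_{d^\star}$, and $\beta^\star$ is a basis of its column space.

Given an estimate $\widehat U$ and a positive semi-definite estimate $\widehat\Sigma$, put $Q(B)=\langle B,\widehat\Sigma B\rangle$. For $\lambda_1,\lambda_2>0$, SEAS computes a minimizer $\widehat B$ of

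$$F(B)=\tfrac12Q(B)-\langle B,\widehat U\rangle+\lambda_1\|B\|_{2,1}+\lambda_2\|B\|_*. \tag{1}$$

For a threshold $\delta>0$, the selected dimension $\widehat d$ is the number of indices $i$ with $\sigma_i(\widehat B)\ge\delta$. The matrix $\widehat\beta$ consists of the leading $\widehat d$ left singular vectors of $\widehat B$, and its error is measured by

$$\mathcal D(\mathcal S_{\beta^\star},\mathcal S_{\widehat\beta})=\|P_{\beta^\star}-P_{\widehat\beta}\|_F/\sqrt{2d^\star}.$$

### 2.2 Sampling the rows of the error

The only curvature assumption on $\widehat\Sigma$ is a restricted eigenvalue bound of some order $k$:

$$K^{-1}\|u\|_2^2\le u^\top\widehat\Sigma u\le K\|u\|_2^2\quad\text{for all $k$-sparse }u\in\mathbb R^p. \tag{2}$$

An error matrix $\Delta$ need not be sparse. It is, however, an average of single-row matrices of Frobenius norm $\|\Delta\|_{2,1}$. This observation gives the following lemma.

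**Lemma 1.** *Let $\Delta,R\in\mathbb R^{p\times H}$.*

*(a) We have $\|\Delta\|_*\le\|\Delta\|_{2,1}$ and $\langle R,\Delta\rangle\le\|\Delta\|_{2,1}\max_j\|R_j\|_2$.*

*(b) If (2) holds, then $\|\Delta\|_F^2\le KQ(\Delta)+K^2\|\Delta\|_{2,1}^2/k$.*

By part (a), the group Lasso penalty absorbs both the noise and the nuclear norm penalty. Comparing $F(\widehat B)$ with $F(B^\star)$ then bounds exactly the two quantities on the right side of part (b).

## 3 Theory

### 3.1 General results for SEAS

Write $r_n=\sqrt{s\log p/n}$. We keep the labels of Zeng et al. (2024) for the hypotheses. The constants $a,b,M>0$ and $K>1$ do not depend on $n,p,s$. Using the same $a,b$ in both conditions loses no generality, since $a$ may be increased and $b$ decreased.

(C1) For each $0<\epsilon\le b$, the bounds $\|\widehat U-U\|_{\max}\le\epsilon$ and $\|(\widehat\Sigma-\Sigma)B^\star\|_{\max}\le\epsilon$ hold together with probability at least $1-ap\exp(-bn\epsilon^2)$.

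(C2) The bound (2) holds with probability at least $1-a\exp(-bk)$.

(A1) The smallest nonzero singular value satisfies $\sigma_{d^\star}\ge Mr_n$.

The original (C2) refers to some $k<p$ with $ck\log(ep/k)\le n$, for a constant $c>1$, and does not relate $k$ to $s$. As usual for such conditions, $k$ must be understood as a large enough multiple of $s$. Section 3.2 shows that the theorem is false otherwise. We make the multiple explicit.

**Theorem 1.** *Let (C1), (C2) with $k\ge32K^2s$, and (A1) hold, and let $n\ge C_1s\log p$, where $M$ and $C_1$ are sufficiently large. There are constants $c_1,c_2,C_B,C,C'>0$ with the following property. If*

$$2c_1\sqrt{\log p/n}\le\lambda_1\le3c_1\sqrt{\log p/n},\qquad\lambda_2\le c_2\lambda_1,\qquad C_Br_n\le\delta\le2C_Br_n,$$

*then, with probability at least $1-C\exp\{-C'(s\wedge\log p)\}$, the function (1) has a minimizer, and every minimizer satisfies*

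*(i) $\|\widehat B-B^\star\|_F\le C_Br_n$;*

*(ii) $\widehat d=d^\star$;*

*(iii) $\displaystyle\mathcal D(\mathcal S_{\beta^\star},\mathcal S_{\widehat\beta})\le\frac{Cr_n}{\sqrt{d^\star}\,\sigma_{d^\star}}\le C\frac{\sigma_1}{\sigma_{d^\star}^2}\,r_n$.*

The tuning ranges, the probability, parts (i) and (ii), and the last bound in (iii) are those of Zeng et al. (2024, Theorem 1). The first bound in (iii) is smaller by the factor $\sqrt{d^\star}\sigma_1/\sigma_{d^\star}$. The complete proof is in Section A of the Supplementary Materials below. It works for any $M\ge3C_B$ and $C_1\ge2/b^3$, with

$$c_1=4\sqrt{2A/b},\quad c_2=\tfrac14,\quad C_B=25Kc_1,\quad C=\max(2a,\tfrac32C_B),\quad C'=b\wedge1. \tag{3}$$

### 3.2 The order $k$ in Condition (C2)

The next result is not used to prove Theorem 1. It shows that a lower bound on $k$ is unavoidable, and that the convenient multiple $32K^2$ can be lowered to any constant above the critical value.

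**Proposition 1.** *Let $\mu=(K+K^{-1})/2$.*

*(a) If $K^2\ge3$ is an odd integer, Theorem 1 becomes false when (C2) is assumed only for an order $k\le\mu^2s$.*

*(b) For every $K>1$ and $\gamma>1$, Theorem 1 holds for $k\ge\gamma\mu^2s$, with constants that also depend on $\gamma$.*

*(c) Theorem 1 holds for $k=p-1$, whatever the value of $s$.*

Part (c) covers the case in which the restriction $k<p$ leaves no room for a large multiple of $s$. Hence the order $k=\lceil32K^2s\rceil\wedge(p-1)$ always suffices, and it meets the original requirement $ck\log(ep/k)\le n$ when $C_1$ is large.

The critical value is not new. After rescaling $\widehat\Sigma$ by $\mu$, the inequality $k>\mu^2s$ is the restricted isometry threshold of Cai and Zhang (2014) for constrained $\ell_1$ minimization. Zhang (2026) obtains the optimal Lasso error rate under it. Our proofs of (a) and (b) adapt the example and the sparse representation of Cai and Zhang to SEAS.

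## 4 Discussion

The proof uses the nuclear norm only through the triangle inequality and the bound $\|\Delta\|_*\le\|\Delta\|_{2,1}$. Theorem 1 therefore holds for any second penalty that is a seminorm dominated by $\|\cdot\|_{2,1}$, including zero. In this range of tuning parameters, the guarantee for dimension selection comes from the threshold $\delta$. Quantifying the practical benefit of the nuclear norm would require a finer analysis.

The proof of Theorem 1 also uses the upper bound in (2) only for the diagonal entries of $\widehat\Sigma$, as in Lecué and Mendelson (2017). This may be useful for extending SEAS to predictors with heavier tails.

# Supplementary Materials

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** We may assume $N=\|\Delta\|_{2,1}>0$. Draw a row index $j$ with probability $\|\Delta_j\|_2/N$, and set $W=Ne_j\Delta_j^\top/\|\Delta_j\|_2$. Then $\mathrm EW=\Delta$. Since $W$ has a single nonzero row, of length $N$,

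$$\|W\|_*=N,\qquad\langle R,W\rangle\le N\max_i\|R_i\|_2,\qquad Q(W)=N^2\widehat\Sigma_{jj}.$$

The first two relations and Jensen's inequality give (a).

For (b), let $Z$ be the average of $k$ independent copies of $W$. It is $k$-sparse and has mean $\Delta$. Apply Jensen's inequality, then (2) to each column of $Z$, and then expand $Q(Z)$ using independence:

$$\|\Delta\|_F^2\le\mathrm E\|Z\|_F^2\le K\,\mathrm EQ(Z)=K\Big\{\frac{k-1}{k}Q(\Delta)+\frac1k\mathrm EQ(W)\Big\}\le KQ(\Delta)+\frac{K^2N^2}{k}.$$

The last step uses $Q(\Delta)\ge0$ and $\widehat\Sigma_{jj}\le K$. $\square$

**Proof of Theorem 1.** Take the constants in (3) and let $\epsilon=\sqrt{2\log p/(bn)}$. Then $\epsilon\le b$, because $C_1\ge2/b^3$. We work on the events in (C1) and (C2), whose total failure probability is at most

$$a/p+ae^{-bk}\le C\exp\{-C'(s\wedge\log p)\}.$$

The entries of $R=\widehat U-\widehat\Sigma B^\star=(\widehat U-U)-(\widehat\Sigma-\Sigma)B^\star$ are at most $2\epsilon$ in absolute value. Hence

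$$\eta:=\max_j\|R_j\|_2+\lambda_2\le2\sqrt A\,\epsilon+c_2\lambda_1\le\lambda_1/2. \tag{A.1}$$

*Part (i).* Let $\Delta$ be any matrix with $F(B^\star+\Delta)\le F(B^\star)$, and put $x=\|\Delta\|_F$. Since $B^\star$ vanishes outside $\mathcal A$, the triangle inequality gives

$$\|B^\star+\Delta\|_{2,1}-\|B^\star\|_{2,1}\ge\|\Delta\|_{2,1}-2\|\Delta_{\mathcal A}\|_{2,1}.$$

Expanding $F(B^\star+\Delta)-F(B^\star)$ and applying Lemma 1(a), we obtain

$$\begin{aligned}0&\ge\tfrac12Q(\Delta)-\langle R,\Delta\rangle-\lambda_2\|\Delta\|_*+\lambda_1\|\Delta\|_{2,1}-2\lambda_1\|\Delta_{\mathcal A}\|_{2,1}\\&\ge\tfrac12Q(\Delta)+(\lambda_1-\eta)\|\Delta\|_{2,1}-2\lambda_1\|\Delta_{\mathcal A}\|_{2,1}.\end{aligned} \tag{A.2}$$

By (A.1) and $\|\Delta_{\mathcal A}\|_{2,1}\le\sqrt s\,x$, it follows that

$$Q(\Delta)+\lambda_1\|\Delta\|_{2,1}\le4\lambda_1\sqrt s\,x. \tag{A.3}$$

Both terms on the left are nonnegative, so Lemma 1(b) yields

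$$x^2\le4K\lambda_1\sqrt s\,x+\frac{16K^2s}{k}x^2\le4K\lambda_1\sqrt s\,x+\frac{x^2}{2}.$$

Thus $x\le8K\lambda_1\sqrt s\le24Kc_1r_n<C_Br_n$. In particular, the nonempty closed set $\{B:F(B)\le F(B^\star)\}$ is bounded. So $F$ has a minimizer, and every minimizer satisfies (i). From now on, $\Delta=\widehat B-B^\star$.

*Part (ii).* Write $\widehat\sigma_i=\sigma_i(\widehat B)$. We have $x<C_Br_n\le\sigma_{d^\star}/3$ by (A1), so Weyl's inequality gives

$$\widehat\sigma_i>\tfrac23\sigma_{d^\star}\ge2C_Br_n\ge\delta\quad(i\le d^\star),\qquad\widehat\sigma_i\le x<\delta\quad(i>d^\star).$$

Hence $\widehat d=d^\star$.

*Part (iii).* Let $P=P_{\beta^\star}$, and let $u_i,v_i$ be the left and right singular vectors of $\widehat B$, so that $\widehat\beta=(u_1,\dots,u_{d^\star})$. Apply $I-P$ to the equation $\widehat\sigma_iu_i=\widehat Bv_i$. Since $(I-P)B^\star=0$, we get $\widehat\sigma_i(I-P)u_i=(I-P)\Delta v_i$. Both $P$ and $P_{\widehat\beta}$ have rank $d^\star$, and the $v_i$ are orthonormal. Therefore

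$$\tfrac12\|P-P_{\widehat\beta}\|_F^2=d^\star-\mathrm{tr}(PP_{\widehat\beta})=\sum_{i\le d^\star}\|(I-P)u_i\|_2^2\le\sum_{i\le d^\star}\frac{\|\Delta v_i\|_2^2}{\widehat\sigma_i^2}\le\Big(\frac{3x}{2\sigma_{d^\star}}\Big)^2.$$

Dividing by $d^\star$ and taking square roots gives the first bound in (iii). The second follows from $\sigma_1\ge\sigma_{d^\star}$. $\square$

## B Proof of Proposition 1

*Part (a).* Write $K^2=2q+1$, so that $\mu^2=1+q^2/(2q+1)$. Take $H=1$ and $p=(q+1)s>k$. Let $v,w\in\mathbb R^p$ both have their first $s$ entries equal to $1$. The remaining entries are $0$ for $v$ and $-1/q$ for $w$. Define the deterministic inputs

$$\widehat\Sigma=K(I-P_w),\qquad\Sigma=\widehat\Sigma+I-P_v,\qquad\widehat U=U=\widehat\Sigma v.$$

The matrix $\Sigma$ is positive definite, because $v$ and $w$ are not parallel. Also $B^\star=v$, and both errors in (C1) are zero. The squares of any $k\le\mu^2s$ entries of $w$ sum to at most

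$$s+\frac{(\mu^2-1)s}{q^2}=\frac{2q+2}{2q+1}\,s=(1-K^{-2})\|w\|_2^2.$$

By the Cauchy–Schwarz inequality, (2) holds, and hence so does (C2).

Replacing $B$ by $B-w/2$ leaves the first two terms of (1) unchanged. If the first $s$ entries of $B$ are at least $1/2$, it does not increase $\|B\|_{2,1}=\|B\|_1$. For $B$ near $v$, it strictly decreases $\|B\|_*=\|B\|_2$, because $\|v-w/2\|_2^2=s/4+s/(4q)<\|v\|_2^2$. Thus some neighborhood of $v$, independent of $n,\lambda_1,\lambda_2$, contains no minimizer.

Given any proposed constants, fix $s$ so large that the asserted probability is positive, and let $n\to\infty$. Assumption (A1) and the sample size conditions eventually hold. But $r_n\to0$, so (i) fails with probability one.

*Part (b).* Put $\nu=(K-K^{-1})/2$ and $m=k-s$. Then $\mu^2=1+\nu^2$ and $m\ge\gamma\nu^2s>0$. Fix $1<L<\sqrt\gamma$ and set $\theta=L/(\nu\sqrt\gamma)$. Since $\nu\theta<1$, the constant $\kappa=\mu-\nu\sqrt{1+\theta^2}$ is positive.

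By (A.1), increasing $c_1$ and decreasing $c_2$ ensures that $(\lambda_1+\eta)/(\lambda_1-\eta)\le L$. For $\Delta\ne0$ as in part (i) of the proof of Theorem 1, inequality (A.2) gives

$$\|\Delta_{\mathcal A^c}\|_{2,1}\le L\sqrt s\,\|\Delta_{\mathcal A}\|_F\le m\tau,\qquad\text{where }\tau=\theta\|\Delta_{\mathcal A}\|_F/\sqrt m.$$

In particular, $\tau>0$. Set $\pi_j=1$ for $j\in\mathcal A$ and $\pi_j=1\wedge(\|\Delta_j\|_2/\tau)$ otherwise, so that $\sum_j\pi_j\le k$.

We now sample rows without replacement, following Madow (1949). Lay half-open intervals of lengths $\pi_j$ end to end in $[0,k)$. Select $j$ if its interval meets $\xi+\mathbb Z$, where $\xi$ is uniform on $[0,1)$. At most $k$ indices are selected, and $j$ is selected with probability $\pi_j$.

Let $Z_j=\Delta_j/\pi_j$ for selected $j$, and $Z_j=0$ otherwise. Put $T=\{j:\pi_j=1\}\supseteq\mathcal A$ and $V=\Delta_T$. Then $\mathrm EZ=\Delta$, $Z_T=V$, and

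$$x^2\le\mathrm E\|Z\|_F^2=\|V\|_F^2+\tau\|\Delta_{T^c}\|_{2,1}\le\|V\|_F^2+m\tau^2\le(1+\theta^2)\|V\|_F^2. \tag{B.1}$$

By (2), the principal submatrix of $\widehat\Sigma-\mu I$ on the selected indices has spectral norm at most $\nu$. Hence $\langle V,\widehat\Sigma Z\rangle\ge\mu\|V\|_F^2-\nu\|V\|_F\|Z\|_F$. Taking expectations and using (B.1) and the Cauchy–Schwarz inequality, we get

$$\kappa\|V\|_F^2\le\langle V,\widehat\Sigma\Delta\rangle\le\sqrt{Q(V)Q(\Delta)}\le\|V\|_F\sqrt{KQ(\Delta)}.$$

Together with (B.1) and (A.3), this gives $x\le4K(1+\theta^2)\kappa^{-2}\lambda_1\sqrt s$. The rest of the proof of Theorem 1 applies with $C_B=13K(1+\theta^2)\kappa^{-2}c_1$.

*Part (c).* If $p<2K^2$, the probability claim is vacuous once $C$ is large. Otherwise, let $u$ be a unit vector. Applying (2) to each $u-u_je_j$ and summing over $j$ gives

$$\frac{p-1}{K}\le(p-2)\,u^\top\widehat\Sigma u+\sum_ju_j^2\widehat\Sigma_{jj}\le(p-2)\,u^\top\widehat\Sigma u+K.$$

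Since $p\ge2K^2$, it follows that $u^\top\widehat\Sigma u\ge1/(2K)$. Thus $x^2\le2KQ(\Delta)$, and (A.3) again yields $x\le8K\lambda_1\sqrt s$. The probability bound holds because $k=p-1\ge\log p$. The rest of the proof of Theorem 1 is unchanged. $\square$
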